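# Error-to-State Safety of State-Action Control Barrier Functions with Online Correction: Optimal Tightening and a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Shi, van den Boom, and De Schutter showed that a state-action control barrier function (SACBF) with decay factor $\beta<1$ and uniform learning error $\varepsilon$ keeps a deterministic system safe if the state constraint is tightened by $2\varepsilon/(1-\beta)$. This amount diverges as $\beta\to1$. We add a constraint that is corrected from noise-free transitions observed online, and we retain their guarantee. Suppose that the state barrier is Lipschitz and that the dynamics have Hölder smoothness $s>D$, where $D$ is the number of states plus inputs. Then, for small $\varepsilon$ and under a covering condition that holds at regular barrier levels, a tightening of $\delta/(1-\beta)+O(\varepsilon^{1-(D-1)/s})$ suffices from the zero sublevel set of the barrier. Here $\delta\le2\varepsilon$ is the defect of the state barrier itself. It vanishes for an SACBF learned from a known barrier, and the bound is then uniform up to and including $\beta=1$. While it is below one, the smaller of the two tightenings has the optimal worst-case order among deterministic controllers. For $s\le D$, even the constant in $2\varepsilon/(1-\beta)$ is optimal in that range. Finally, let $\beta=1$ and let an exact Lipschitz barrier be known only to within $\varepsilon$, as can happen in reinforcement learning. A model-fitting variant then makes a fixed tightening sufficient for order $\varepsilon^{-s/D}$ steps, and we show that no deterministic controller can extend this to all time in general.

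## I. Introduction

### A. Background

A safety filter removes the inputs that would take a system out of a certified set. When the certificate is a control barrier function (CBF), the filter needs a model to predict the barrier at the next state. A state-action CBF (SACBF) [1], [2] stores this prediction as a function of the state and the input. It can therefore be learned from transitions and used without a model.

A learned SACBF is inexact. Building on input-to-state safety [3], He et al. [1, Theorems 1 and 2] proved an error-to-state safety (ESSf) guarantee: an error $\varepsilon$ is absorbed by tightening the state constraint by $2\varepsilon/(1-\beta)$, where $\beta$ is the decay factor of the barrier. They point out two restrictions. The guarantee becomes vacuous as $\beta$ approaches one, and it excludes reinforcement learning (RL), where $\beta=1$. Discounting the safety Bellman equation [4] makes it contractive, but in general sacrifices either soundness or strictly negative values on the safe set [5].

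The factor $1/(1-\beta)$ appears because a fixed filter can repeat the same error at every step. A running controller observes its errors and need not repeat them. Online learning has been used for constrained and robust control before [6]–[10], with a strict feasibility margin, finitely many unknown parameters, or a regret that grows with time. To our knowledge, the least tightening achievable with a learned SACBF has not been determined.

### B. Contributions

Let $D$ be the number of states plus inputs, and let $\delta\le2\varepsilon$ be the amount by which the state barrier itself violates the decay condition. All results concern deterministic systems with exact state measurements.

(1) We give an online-corrected controller that keeps the guarantee of [1] under the same error conditions. For a Lipschitz barrier and dynamics of smoothness $s>D$, it also achieves the tightening $\delta/(1-\beta)+O(\varepsilon^{1-D/s})$ from the zero sublevel set. At the "thin" levels defined below, and for small $\varepsilon$, the exponent improves to $1-(D-1)/s$ (Theorem 1).

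(2) We prove matching worst-case lower bounds for all deterministic controllers (Theorem 2). They show a threshold at $s=D$: at or below it, online learning cannot improve on [1] in the worst case.

(3) For a Lipschitz barrier that is known only to within $\varepsilon$, and a known smoothness bound, we obtain a tightening of order $\varepsilon^{s/(s+D)}(1-\beta)^{-D/(s+D)}$ with no defect term (Theorem 3). At $\beta=1$ this becomes a finite-horizon guarantee for RL. An infinite-horizon guarantee is impossible under these assumptions (Proposition 1).

## II. Preliminaries and problem formulation

### A. Problem formulation

Consider
$$x_{t+1}=f(x_t,u_t),\tag{1}$$
where $\mathcal X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are compact, $n,m\ge1$, and $f:\mathcal X\times U\to\mathcal X$ is continuous and unknown. The state constraint is $h(x_t)\le0$, with $h$ continuous. We write $D=n+m$, $z_t=(x_t,u_t)$, and $H_t=\sum_{i=0}^{t-1}\beta^i$. Vectors, balls, and Lipschitz constants refer to the maximum norm $|\cdot|$.

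**Assumption 1 (Learning error).** The controller knows $\varepsilon>0$, $\beta\in[0,1]$, and continuous functions $q:\mathcal X\to\mathbb R$ and $Q^B:\mathcal X\times U\to\mathbb R$. Put $\bar\tau=2\varepsilon/(1-\beta)\in(0,\infty]$ and $S=\{x\in\mathcal X:q(x)\le\bar\tau\}$. There is a policy $\pi_{\rm s}:S\to U$, possibly discontinuous and not available online, such that
$$Q^B(x,\pi_{\rm s}(x))\le\beta q(x)+\varepsilon,\qquad q(f(x,u))\le Q^B(x,u)+\varepsilon\tag{2}$$
for all $x\in S$ and $u\in U$.

The *defect* of $q$ is
$$\delta=\sup_{x\in S}\max\{0,\;q(f(x,\pi_{\rm s}(x)))-\beta q(x)\}\le2\varepsilon .$$
It does not involve $Q^B$. For $\beta=1$, we read $\delta/(1-\beta)$ as $0$ if $\delta=0$ and as $\infty$ otherwise.

If a controller ensures $q(x_t)\le\tau$, then the tightening $h+\tau\le q$ ensures $h(x_t)\le0$. This leads to the following question.

**Problem:** What is the smallest $\tau$ such that a controller without knowledge of $f$ ensures $q(x_t)\le\tau$ for all $t$ whenever $q(x_0)\le0$?

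### B. Learned SACBFs

Assumption 1 covers the three synthesis methods of [1], provided that the functions involved are continuous.

*Expert-guided learning.* The inequalities (2) are the error conditions of [1, Theorem 2].

*Supervised learning (SL).* A known function $B\ge h$ satisfies $\min_uB(f(x,u))\le\beta B(x)$ with $\beta>0$, and $Q_\omega$ is within $\varepsilon'$ of $\max\{h,\,B\circ f/\beta\}$. Take $q=B$ and $Q^B=\beta Q_\omega$, and let $\pi_{\rm s}$ attain the minimum. Then (2) holds with $\varepsilon=\beta\varepsilon'$, and $\delta=0$.

*RL.* Let $B^*(x)$ be the least achievable value of $\sup_th(x_t)$ from $x$, and let $Q^{B*}=\max\{h,B^*\circ f\}$, so that $B^*=\min_uQ^{B*}$. Suppose that $|Q^B-Q^{B*}|\le\varepsilon'$. Take $q=\min_uQ^B$, and let $\pi_{\rm s}$ minimize $Q^{B*}$. Then $|q-B^*|\le\varepsilon'$, and (2) holds with $\beta=1$ and $\varepsilon=2\varepsilon'$.

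### C. Smoothness and thin levels

Write $s=d+\nu$, with $d\ge0$ an integer and $\nu\in(0,1]$. For $g:\mathbb R^D\to\mathbb R^k$, let $\|g\|_s$ be the largest of the suprema of $|\partial^\alpha g|$ for $|\alpha|\le d$ and the $\nu$-Hölder constants of $\partial^\alpha g$ for $|\alpha|=d$.

**Assumption 2 (Smoothness).** We have $q=\phi\circ\psi$, where $\psi:\mathcal X\to\mathbb R^k$ and the 1-Lipschitz function $\phi:\mathbb R^k\to\mathbb R$ are known. The map $G=\psi\circ f$ extends to $\mathbb R^D$ with $\|G\|_s\le M$.

If $q\circ f$ is smooth, take $\psi=q$, so that only a scalar function is learned. If $f$ is smooth and $q$ is merely $L$-Lipschitz, take $\psi(x)=Lx$.

**Definition 1 (Thin level).** A level $c$ is *$A$-thin* if, for all $\tau>0$ and $\rho\in(0,1]$, the band $\{x\in\mathcal X:c<q(x)\le c+\tau\}$ can be covered by at most $A(\rho^{1-n}+\tau\rho^{-n})$ balls of radius $\rho$.

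If $q$ is $C^1$ near $\mathcal X$ and its gradient does not vanish on $\{q=c\}$, then $c$ is $A$-thin for some $A$, by the implicit function theorem and compactness. Most levels are thin even without differentiability.

**Lemma 1.** If $q$ is $L$-Lipschitz, then the levels that are not $A$-thin lie in a set of Lebesgue measure at most $C/A$, where $C$ depends only on $L$ and $\mathcal X$.

*Proof.* Extend $q$ to $\mathbb R^n$ with the same constant. Let $\mu$ be the image under $q$ of Lebesgue measure on the 1-neighborhood of $\mathcal X$. A maximal $\rho$-separated subset of the band gives a cover by balls of radius $\rho$. The concentric open balls of radius $\rho/2$ are disjoint, have volume $\rho^n$, and satisfy $|q-c|<\tau+L\rho$. Their number is therefore at most $2\rho^{-n}(\tau+L\rho)\mu^*(c)$, where $\mu^*(c)=\sup_{r>0}\mu((c-r,c+r))/(2r)$. By the Hardy–Littlewood inequality, $\{\mu^*>\lambda\}$ has measure at most $3\mu(\mathbb R)/\lambda$. Take $\lambda=A/(2\max\{1,L\})$. ∎

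## III. Control parameterization

Fix a finite activation level $c_0\in[0,\bar\tau]$ and a continuous performance objective $Q_\theta$. Define
$$K(x)=\{u\in U:\;Q^B(x,u)\le\beta\max\{q(x),c_0\}+\varepsilon\}.$$
At time $t$, assign to each input the least norm of a function that fits the past and predicts no increase of the barrier:
$$R_t(u)=\inf\big\{\|g\|_s:\;g(z_i)=\psi(x_{i+1})\ \ \forall i<t,\quad\phi(g(x_t,u))\le q(x_t)\big\},$$
with $\inf\emptyset=\infty$. The controller is
$$\begin{aligned}u_t\in\arg\min_{u\in K(x_t)}\;&Q_\theta(x_t,u)\\ \text{s.t. }\;&R_t(u)\le2\min_{v\in K(x_t)}R_t(v)\quad\text{if }q(x_t)>c_0 .\end{aligned}\tag{3}$$
It does not use $M$, $\delta$, or $\pi_{\rm s}$. Without Assumption 2, it is defined by taking $\psi=q$ and any $s>0$. The least-norm rule is adapted from Gutmann's method for global optimization [11].

By the Arzelà–Ascoli theorem, the infimum defining $R_t(u)$ is attained when it is finite, and $R_t$ is lower semicontinuous. Hence (3) has a solution whenever the compact set $K(x_t)$ is nonempty.

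For $\beta<1$ and $c_0=\bar\tau$, the added constraint is inactive on $S$, and $K(x)$ is given by $Q^B(x,u)\le\frac{1+\beta}{1-\beta}\varepsilon$. This is the controller of [1].

## IV. Counting prediction errors

The next lemma bounds how often a smooth function that fits all earlier observations can be wrong by $a$. It has no logarithmic factor, even when the points are confined to a thin band. This is what allows the upper and lower bounds to match.

**Lemma 2 (Number of large errors).** Let $s>0$ and $D\ge2$. Suppose that, for every $\rho\in(0,1]$, the set $Z\subset\mathbb R^D$ is covered by at most $A_1\rho^{1-D}+A_2\rho^{-D}$ balls of radius $\rho$. For $t=1,\dots,N$, let $z_t\in Z$, let $\ell_t\in\mathbb R^k$ satisfy $\|\ell_t\|_1\le1$, and let $g_t:\mathbb R^D\to\mathbb R^k$ satisfy $\|g_t\|_s\le M$. If
$$\ell_i^\top g_t(z_i)=0\quad(i<t),\qquad\ell_t^\top g_t(z_t)\ge a>0,$$
then
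$$N\le C\big(A_1(M/a)^{(D-1)/s}+A_2(M/a)^{D/s}\big),$$
where $C$ depends only on $s$, $D$, and $k$.

*Proof.* By scaling, let $M=1$. We may assume $a\le1$, since otherwise $N=0$. The *jet* of $g$ at $z$ is $(\partial^\alpha g(z))_{|\alpha|\le d}$. Let $p$ be the dimension of the space of jets, and put
$$|g|_{z,r}=\max_{|\alpha|\le d}r^{|\alpha|-s}|\partial^\alpha g(z)|.$$
For $\Lambda\ge1$,
$$|g|_{z,\Lambda r}\le\Lambda^{-\nu}|g|_{z,r},\qquad|g|_{z,r}\le\Lambda^s|g|_{z,\Lambda r}.\tag{4}$$
Taylor's theorem gives $C_0=C_0(s,D)\ge1$ such that
$$|g|_{z',r}\le C_0\max\{|g|_{z,r},\|g\|_s\}\quad\text{if }|z-z'|\le r.\tag{5}$$
Set $\Gamma=4C_0$, $w=2\Gamma^2+2$, $\Lambda=w^{2/\nu}$, and $r_j=\Lambda^{-j}$. Let $J$ be the least integer with $\Lambda^{Js}\ge w^{2(p+1)}/a$.

Call $g$ *$t$-admissible* if $\ell_i^\top g(z_i)=0$ for $i<t$ and $\ell_t^\top g(z_t)=1$. Define
$$\mu_j^t=\inf\big\{\max\{\|g\|_s,|g|_{z_t,r_j}\}:\;g\text{ is $t$-admissible}\big\}.$$
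These numbers are finite and nondecreasing in $j$. A multiple of $g_t$ shows that $\mu_0^t\le1/a$, and the term $\alpha=0$ shows that $\mu_j^t\ge\Lambda^{js}$. Hence $\mu_J^t\ge w^{2(p+1)}\mu_0^t$.

*Step 1: for every $t$ there is $j\in\{1,\dots,J\}$ with $\mu_j^t>\Gamma\mu_{j-1}^t$.* Suppose not, and drop the superscript. Put $\kappa_l=w^{2(l+1)}\mu_0$. For $l=0,\dots,p$, let $j_l$ be the first index with $\mu_{j_l}\ge\kappa_l$. Then $1\le j_l\le J$ and $\mu_{j_l}<\Gamma\kappa_l<\kappa_{l+1}$, so $j_0<\dots<j_p$. Choose $t$-admissible functions $e_l$ with
$$\max\{\|e_l\|_s,|e_l|_{z_t,r_{j_l}}\}\le\Gamma\kappa_l .$$
Their $p+1$ jets at $z_t$ satisfy a nontrivial linear relation, with coefficients $\lambda_l$. Let $i$ maximize $|\lambda_l|w^l$ over $l$, and normalize so that $\lambda_i=1$. Then $|\lambda_l|\le w^{i-l}$ for all $l$.

The function $e=-\sum_{l<i}\lambda_le_l$ has the same jet at $z_t$ as $\sum_{l\ge i}\lambda_le_l$. Using (4), $\Lambda^\nu=w^2$, and $j_l-j_i\ge l-i$ for $l\ge i$, we get
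$$\begin{aligned}\ell_t^\top e(z_t)&=\sum_{l\ge i}\lambda_l\ge1-\frac1{w-1}\ge\frac12,\\ \|e\|_s&\le\sum_{l<i}w^{i-l}\,\Gamma w^{2(l-i)}\kappa_i\le\frac{\Gamma\kappa_i}{w-1},\\ |e|_{z_t,r_{j_i-1}}&\le\sum_{l\ge i}w^{i-l}\,w^{-2(l-i+1)}\,\Gamma w^{2(l-i)}\kappa_i\le\frac{\Gamma\kappa_i}{w-1}.\end{aligned}$$
The function $e/(\ell_t^\top e(z_t))$ is $t$-admissible. Therefore
$$\mu_{j_i-1}\le\frac{2\Gamma\kappa_i}{w-1}<\frac{\kappa_i}{\Gamma}\le\frac{\mu_{j_i}}{\Gamma},$$
which is a contradiction.

*Step 2: each ball is charged a bounded number of times.* Fix a cover of $Z$ at each radius $r_j$. Assign to each $t$ an index $j$ from Step 1 and a ball of radius $r_j$ containing $z_t$, with center $\bar z$. Take a $t$-admissible function that attains $\mu_{j-1}^t$ within a factor 2, and divide it by $2\mu_{j-1}^t$. The result $\bar g_t$ satisfies $\|\bar g_t\|_s\le1$ and, by (4) and (5), $|\bar g_t|_{\bar z,r_j}\le C_0\Lambda^s$.

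Let $t<t'$ have the same index and ball, and suppose that $|\bar g_t-\bar g_{t'}|_{\bar z,r_j}\le2$. Since $\ell_i^\top\bar g_{t'}(z_i)=0$ for all $i\le t$, the function $2\mu_{j-1}^t(\bar g_t-\bar g_{t'})$ is $t$-admissible. Then (5) gives $\mu_j^t\le4C_0\mu_{j-1}^t=\Gamma\mu_{j-1}^t$, contrary to the choice of $j$.

The jets at $\bar z$ assigned to one ball thus form a 2-separated set in a $p$-dimensional cube of half-side $C_0\Lambda^s$. There are at most $(C_0\Lambda^s+1)^p$ of them, so
$$N\le(C_0\Lambda^s+1)^p\sum_{j=1}^J\big(A_1\Lambda^{j(D-1)}+A_2\Lambda^{jD}\big).$$
Both sums are geometric, and $\Lambda^J\le\Lambda(w^{2(p+1)}/a)^{1/s}$. The claim follows. ∎

## V. Performance analysis and guarantee under learning errors

### A. The guarantee

**Theorem 1 (ESSf with online correction).** Under Assumption 1, consider (1) controlled by (3), with $x_0\in S$.

(i) The controller is recursively feasible, and $q(x_t)\le\bar\tau$ for all $t$.

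(ii) Suppose also that Assumption 2 holds with $s>D$. Let $c$ be a finite level with $c\ge\max\{c_0,\delta/(1-\beta)\}$ and $q(x_0)\le c$. Then $q(x_t)\le c+\tau$ for all $t$, where
$$\tau=2\varepsilon+CM^{D/s}\varepsilon^{1-D/s}.\tag{6}$$
If $c$ is $A$-thin and $CAM^{D/s}\varepsilon^{1-D/s}\le1$, the same conclusion holds with
$$\tau=4\varepsilon+CAM^{(D-1)/s}\varepsilon^{1-(D-1)/s}.\tag{7}$$
The constant $C$ depends only on $s,n,m,k$ and the diameter of $\mathcal X\times U$. In particular, it does not depend on $\beta$.

(iii) If $h+\bar\tau\le q$ on $\mathcal X$, or if the hypotheses of (ii) hold and $h+c+\tau\le q$ on $\mathcal X$, then $h(x_t)\le0$ and $u_t\in U$ for all $t$.

*Proof.* For $x\in S$, (2) shows that $\pi_{\rm s}(x)\in K(x)$ and that
$$q(f(x,u))\le\beta\max\{q(x),c_0\}+2\varepsilon\le\bar\tau\qquad\forall u\in K(x).\tag{8}$$
Induction proves (i).

For (ii), suppose that $T$ is the first time with $q(x_T)>c+\tau$. Let $t_0<T$ be the last time before $T$ with $q(x_{t_0})\le c$. By (8), $q(x_{t_0+1})\le c+2\varepsilon$. For $t_0<t<T$, the state $x_t$ lies in the band $\{c<q\le c+\tau\}$, and the added constraint in (3) is active. By (8), the increment $\Delta_t=q(x_{t+1})-q(x_t)$ is at most $2\varepsilon$.

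For such $t$, the choice of $c$ gives
$$q(f(x_t,\pi_{\rm s}(x_t)))\le\beta q(x_t)+\delta\le q(x_t).\tag{9}$$
The true map $G$ is therefore a candidate in the definition of $R_t(\pi_{\rm s}(x_t))$, and so $R_t(u_t)\le2M$. Let $g_t$ attain $R_t(u_t)$. The function $G-g_t$ has norm at most $3M$ and vanishes at $z_i$ for all $i<t$. Moreover,
$$\Delta_t\le\phi(G(z_t))-\phi(g_t(z_t))\le|G(z_t)-g_t(z_t)|.$$

Let $N(a)$ be the number of times $t_0<t<T$ with $\Delta_t>a$. Summing the positive parts of the increments gives
$$\tau<2\varepsilon+\int_0^{2\varepsilon}N(a)\,da.\tag{10}$$
Apply Lemma 2 to the times counted by $N(a)$, with the functions $G-g_t$ and with signed coordinate vectors $\ell_t$.

With $Z=\mathcal X\times U$, we obtain $N(a)\le C'(M/a)^{D/s}$. This is integrable at zero because $s>D$. For $C$ large enough, (10) contradicts (6).

If $c$ is $A$-thin, let $Z$ be the product of the band and $U$. It is covered by $C'A(\rho^{1-D}+\tau\rho^{-D})$ balls of radius $\rho$. Lemma 2 and (10) now give
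$$\tau<2\varepsilon+C''AM^{(D-1)/s}\varepsilon^{1-(D-1)/s}+\tau\,C''AM^{D/s}\varepsilon^{1-D/s}.$$
For $C\ge2C''$, the last term is at most $\tau/2$, which contradicts (7). This proves (ii). Statement (iii) follows from (i) and (ii). ∎

With $c_0=\bar\tau$, statements (i) and (iii) recover the guarantees of [1, Theorems 1 and 2]. Statement (ii) is the improvement. Take $c_0=0$, $q(x_0)\le0$, and small $\varepsilon$, and suppose that the level $\delta/(1-\beta)$ is $A$-thin. Then, for fixed $M$ and $A$, the sufficient tightening is
$$\min\Big\{\frac{2\varepsilon}{1-\beta},\;\frac{\delta}{1-\beta}+O\big(\varepsilon^{1-(D-1)/s}\big)\Big\}.\tag{11}$$
In the second expression, the error of $Q^B$ is no longer divided by $1-\beta$. For SL we have $\delta=0$, so (11) tends to zero with $\varepsilon$ uniformly over $\beta\le1$.

**Remark 1.** The defect enters only through the inequality $q(f(x,\pi_{\rm s}(x)))\le q(x)$ in (9). Statement (ii) therefore holds for every $c\ge c_0$ such that $q(x_0)\le c$ and this inequality is true on $S\cap\{c<q\le c+\tau\}$. No strict decrease is needed.

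**Remark 2 (Input-affine systems).** Suppose that $n\ge2$, $U\subseteq[-1,1]^m$, and $G(x,u)=G_0(x)+G_1(x)u$. Restrict $g$ in $R_t$ to this form, and use the norm of its coefficient functions on $\mathbb R^n$. Then Theorem 1 holds with $n$ in place of $D$. In the proof, apply Lemma 2 to the coefficient functions at the points $x_t$, with $\ell_t$ evaluating one signed component of $(g_0+g_1u_t)/(m+1)$.

### B. Optimality of the tightening

A *deterministic controller* is any rule that selects $u_t$ from $x_0,\dots,x_t$. It may depend on all problem data except $f$ and $\pi_{\rm s}$.

**Theorem 2 (Lower bounds).** Fix $n,m\ge1$, $s>0$, and $\eta\in(0,1)$. There exist compact sets $\mathcal X$ and $U$, a smooth $q$, a state $x_0$ with $q(x_0)=0$, and positive constants $M,A,C,\varepsilon_0$ with the following properties. Every level of $q$ is $A$-thin. For all $\varepsilon\le\varepsilon_0$ and $\beta\in[0,1]$, there is a smooth $Q^B$ such that every deterministic controller satisfies:

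(i) If $s>D$, then for some $f$ with $\delta=0$,
$$\sup_tq(x_t)\ge\frac1C\min\Big\{\frac{\varepsilon}{1-\beta},\;\varepsilon^{1-(D-1)/s}\Big\}.$$

(ii) If $s\le D$, then for some $f$ with $\delta=0$,
$$\sup_tq(x_t)\ge\min\Big\{(1-\eta)\frac{2\varepsilon}{1-\beta},\;1\Big\}.$$

(iii) For each $\delta'\in[0,2\varepsilon]$ and some $f$ with $\delta\le\delta'$,
$$\sup_tq(x_t)\ge\min\Big\{\frac{\delta'}{1-\beta},\;1\Big\}.$$

In each case, $f$ is smooth, $\|f\|_s\le M$, and Assumptions 1 and 2 hold with $\psi=q$.

*Proof.* Let $\mathbb T=\mathbb R/\mathbb Z$. A tubular neighborhood of an embedded torus identifies $(-2,3)\times\mathbb T^{n-1}$ with an open subset of $\mathbb R^n$. In these coordinates, let $x=(\xi,y)$, $\mathcal X=[-1,2]\times\mathbb T^{n-1}$, $q=\xi$, and $x_0=(0,0)$. For $n=1$ there is no $y$. All levels are $A$-thin with a common $A$. Let $U=[0,1]^m$, $Q^B=\beta\xi+\varepsilon$, and $\varepsilon\le1/4$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[3/2,\infty)$.

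For (iii), take $\xi^+=\beta\xi+\delta'\zeta(\xi)$ and $y^+=y$. The input has no effect, and $\xi_t=\delta'H_t$ until it exceeds one.

*The systems for (i) and (ii).* Let $R\ge2^{n+1}$ be an integer, to be chosen below, and put $r=1/R$. Let $V$ be the grid of mesh $r$ in $\mathcal X$ that contains $x_0$. For $v\in V$, let $\varphi_v$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals one on the cube of side $r$ centered at $v$, and vanishes outside the open concentric cube $E_v$ of side $2r$.

Divide $U$ into $R^m$ cubes $I$ of side $r$. Let $\chi_I$ be a rescaled bump with values in $[0,1]$, supported in the interior of $I$ and equal to one at its center. For a map $\sigma$ from $V$ to these cubes, define $f_\sigma$ by
$$\xi^+=\beta\xi+2\varepsilon\zeta(\xi)\prod_{v\in V}\big(1-\varphi_v(x)\chi_{\sigma(v)}(u)\big),\qquad y^+=y+(r,r^2,\dots,r^{n-1}).$$
This maps $\mathcal X\times U$ into $\mathcal X$, and (2) holds for every policy. Each $x$ has some $v$ with $\varphi_v(x)=1$, and the center of $\sigma(v)$ then gives $\xi^+=\beta\xi$. Hence $\delta=0$ for a suitable $\pi_{\rm s}$.

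Near any point, a bounded number of factors differ from one. The derivatives of order $j\le d+1$ of the product are thus $O(R^j)$, and its $\|\cdot\|_s$-norm is $O(R^s)$. After a fixed cutoff, $\|q\circ f_\sigma\|_s$ and $\|f_\sigma\|_s$ are therefore bounded as long as $\varepsilon R^s$ is bounded.

*Hiding the safe inputs.* Consider the reference sequence $\bar x_t=(\bar\xi_t,\bar y_t)$, with $\bar\xi_t=2\varepsilon H_t$ and $\bar y_t=t(r,\dots,r^{n-1})$. Let $\bar u_t$ be the inputs that the controller produces along it. Suppose that $N$ has two properties:

(a) $\bar\xi_t\le1$ for $t<N$.

(b) Every open interval of length $2r$ contains $\bar\xi_t$ for at most $2^{-n}R^{D-1}$ times $t<N$.

Any $R^{n-1}$ consecutive points $\bar y_t$ are $r$-separated. Indeed, if $0<t<R^{n-1}$ and $R^j$ is the largest power of $R$ dividing $t$, then $tr^{j+1}$ is at distance at least $r$ from $\mathbb Z$. So at most $2^{n-1}$ of these points lie in an open cube of side $2r$. The times in (b) are consecutive because $\bar\xi_t$ is monotone. The number of $t<N$ with $\bar x_t\in E_v$ is therefore at most
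$$2^{n-1}(2^{-n}R^m+1)<R^m .$$
We can thus choose a cube $\sigma(v)$ whose interior contains none of the corresponding inputs $\bar u_t$. With this $\sigma$, the product equals one at $(\bar x_t,\bar u_t)$ for all $t<N$. By induction, the closed loop of $f_\sigma$ follows the reference sequence up to time $N$. In particular, $q(x_N)=2\varepsilon H_N$.

*Choice of $R$ and $N$.* For (i), take $R=\lceil\varepsilon^{-1/s}\rceil$ and $N=\lfloor2^{-n}R^{D-1}\rfloor$. For small $\varepsilon$, we have $R\ge2^{n+1}$, $\varepsilon R^s\le2^s$, and $2\varepsilon N\le1$, so (a) and (b) hold. Since $1-\beta^N\ge1-e^{-N(1-\beta)}$, we have $2H_N\ge\min\{N,1/(1-\beta)\}$. This proves (i).

For (ii), let $N$ be the first time with $\bar\xi_N\ge\min\{1,(1-\eta)\bar\tau\}$. Then (a) holds. For $t<N$,
$$\bar\xi_{t+1}-\bar\xi_t=2\varepsilon-(1-\beta)\bar\xi_t\ge2\eta\varepsilon .$$
An open interval of length $2r$ is thus visited at most $1+1/(R\eta\varepsilon)$ times. Take $R=\lceil(2^{n+1}/(\eta\varepsilon))^{1/D}\rceil$, which is at least $2^{n+1}$ for small $\varepsilon$. Both terms in the count are then at most $2^{-n-1}R^{D-1}$, so (b) holds. Finally, $\varepsilon R^s\le\varepsilon R^D\le2^{D+n+1}/\eta$. ∎

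For $s>D$, statements (i) and (iii) show that (11) is optimal up to a constant factor as long as it is below one. For $s\le D$, statement (ii) shows that the constant of [1] cannot be lowered uniformly over all $M$, in the same range.

The transition is discontinuous. At $\beta=1$ and $\delta=0$, the optimal exponent of $\varepsilon$ tends to $1/D$ as $s\downarrow D$. At $s=D$, with $M$ as in Theorem 2, the tightening does not tend to zero.

### C. Barriers that are known only approximately

Theorem 1(ii) gives no gain when $\delta$ is comparable to $\varepsilon$. We now remove the defect term when $q$ is close to an unknown exact barrier.

**Assumption 3.** The map $f$ extends to $\mathbb R^D$ with $\|f\|_s\le M$. An unknown $L$-Lipschitz function $b:\mathbb R^n\to\mathbb R$ satisfies $|b-q|\le\varepsilon$ on $\mathcal X$ and $b(f(x,\pi_{\rm s}(x)))\le\beta b(x)$ on $S$. The positive numbers $s$, $M$, and $L$ are known.

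For RL, one can take $b=B^*$ whenever $B^*$ is Lipschitz.

Set $c_0=0$. Call a pair $(\hat f,\hat b)$ *consistent at time $t$* if:

- $\|\hat f\|_s\le M$, and $\hat f(z_i)=x_{i+1}$ for all $i<t$;
- $\hat b:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz and within $\varepsilon$ of $q$ on $\mathcal X$;
- every $x\in S$ has an input $u\in K(x)$ with $\hat b(\hat f(x,u))\le\beta\hat b(x)$.

The true pair is always consistent. The controller starts with any consistent pair. It solves (3) with the constraint on $R_t$ replaced by $\hat b(\hat f(x_t,u))\le\beta\hat b(x_t)$. Whenever $|\hat f(z_t)-x_{t+1}|>a$, it switches to a pair that is consistent at time $t+1$. This follows the consistent-model scheme of Ho et al. [8].

**Theorem 3 (ESSf for an inexact barrier).** Let Assumptions 1 and 3 hold, and let $q(x_0)\le0$. Fix $H\ge1$, and put $\vartheta=D/(s+D)$ and $a=M(\varepsilon/(LMH))^{1-\vartheta}$. The controller above is recursively feasible and keeps $x_t\in S$. For every $t$ with $H_t\le H$,
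$$q(x_t)\le4\varepsilon+C\varepsilon^{1-\vartheta}(LMH)^\vartheta,$$
where $C$ depends only on $s,n,m$ and the diameter of $\mathcal X\times U$.

*Proof.* Feasibility and $x_t\in S$ follow from consistency and (8). At a switching time, the difference $f-\hat f$ vanishes at the points $z_i$ of all earlier switching times and exceeds $a$ in norm at the current point. By Lemma 2, the number of switches is $N\le C'(M/a)^{D/s}$.

Let $v_t$ be the value at $x_t$ of the function $\hat b$ in use at time $t$. There are three cases.

- If $q(x_t)\le0$, then (8) gives $v_{t+1}\le3\varepsilon$.
- If $q(x_t)>0$ and there is no switch, then $v_{t+1}\le\beta v_t+La$.
- If $q(x_t)>0$ and there is a switch, then (8) gives $v_{t+1}\le\beta q(x_t)+3\varepsilon\le\beta v_t+4\varepsilon$.

Iterating from the last time at which $q\le0$ gives $q(x_t)\le4\varepsilon+4\varepsilon N+LaH_t$. By the choice of $a$, both $\varepsilon(M/a)^{D/s}$ and $LaH$ equal $\varepsilon^{1-\vartheta}(LMH)^\vartheta$. ∎

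For $\beta<1$, the choice $H=1/(1-\beta)$ covers all times. For $\beta=1$, a fixed tightening suffices for order $\varepsilon^{-s/D}$ steps, whereas (8) alone gives order $\varepsilon^{-1}$ steps. The restriction to a finite horizon cannot be removed.

**Proposition 1 (No infinite-horizon ESSf for RL).** Let $n=3$, $m=1$, and $s>0$. There exist $\mathcal X,U,h,x_0,M,L$ with the following property. For every $\varepsilon=1/P$ with $P$ a positive integer, and every deterministic controller, there is a smooth $f$ such that:

(i) Assumptions 1 and 3 hold with $\beta=1$ and $q=Q^B=h$, and $|Q^B-Q^{B*}|\le\varepsilon$.

(ii) $B^*(x_0)=0$, but the closed loop has $\sup_th(x_t)\ge1/4$.

*Proof.* Let $x=(\xi,y,w)\in[0,2]^2\times[-1,1]$, $U=[-1,1]$, $h=\xi$, and $x_0=0$. Take $\zeta$ as before, and fix smooth $\varphi,\chi:\mathbb R\to[0,1]$. The function $\varphi$ vanishes outside $(0,1/2)$ and equals one on $[1/8,3/8]$. The function $\chi$ vanishes on $(-\infty,-1/2]$ and equals one on $[0,\infty)$.

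Let $N\ge P^s$ be a multiple of 8, and put $\lambda=1/(PN)$. For signs $\sigma_0,\dots,\sigma_{P-1}$, define
$$\begin{aligned}\xi^+&=\xi+\lambda\zeta(\xi)\sum_{j=0}^{P-1}\varphi(Py-j-\tfrac12)\chi(\sigma_jw),\\ y^+&=y+\lambda\zeta(y),\\ w^+&=w+\frac8N\sum_{j=0}^{P-1}\varphi(Py-j)(u-w).\end{aligned}$$
The state space is invariant. After a fixed cutoff, $\|f\|_s=O(1+P^s/N)=O(1)$. Stage $j$ is the region $j\le Py<j+1$, and crossing it takes $N$ steps. The input moves $w$ only in the first half of a stage, and $\xi$ can rise only in the second half.

Let $\pi_{\rm s}=-\sigma_j$ in stage $j$, with any value for $y\ge1$, and let $F$ be its closed-loop map. After a complete first half, $|w+\sigma_j|\le2(1-8/N)^{N/4}<1/2$, so $\xi$ does not rise in the second half. Thus $\xi$ can rise only in the starting stage, and by at most $\lambda N/2=\varepsilon/2$. From $x_0$ it does not rise at all.

The function $b=h\circ F^N$ therefore satisfies $b\circ F=b$ and $h\le B^*\le b\le h+\varepsilon/2$. In the coordinates $(P\xi,Py,w)$, the map $F$ is $(1+C/N)$-Lipschitz with an absolute constant $C$. So $b$ is $e^C$-Lipschitz, and it extends to $\mathbb R^3$ with the same constant. Since $0\le h\circ f-h\le\lambda\le\varepsilon/2$, statement (i) follows, and $B^*(x_0)=0$.

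Now run the controller from $x_0$. The sign $\sigma_j$ has no influence on the states up to the time at which $Py=j+1/2$. From then to the end of the stage, $w$ is constant. Choose the signs successively so that $\sigma_jw\ge0$ at these times. Then $\xi$ stays below one and rises by at least $\lambda N/4=1/(4P)$ in each of the $P$ stages. ∎

## VI. Discussion

**Computational complexity:** For $\psi=q$, evaluating $R_t(u)$ is a convex interpolation problem, and no state model is identified. The optimization over $u$ is generally nonconvex, and the stored data grow with time. The controller of Theorem 3 does fit a model, and we give no efficient way to find a consistent pair.

**Comparison with online safe learning:** Capone et al. [6] explore optimistically when a Gaussian-process CBF filter becomes infeasible, and Castañeda et al. [7] trigger data collection to keep such a filter feasible. These are the closest uses of online exploration that we know. The guarantee of [6] allows measurement noise, but needs a strict margin in the barrier inequality and sufficiently fast sampling. Ho et al. [8] bound mistakes and state deviations given a controller that is robust to small model errors. Robust adaptive CBFs [9] tighten the safe set to cover uncertainty in finitely many parameters. Vinod et al. [10] obtain sublinear regret for unknown nonparametric systems, with a lower bound based on an adversarial choice of the system. Theorem 1 needs neither a margin nor a finite parameterization, and its bound holds for all time.

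**Comparison with bandit theory:** Lemma 2 bounds a noise-free version of the eluder dimension of Russo and Van Roy [12]. Earlier bounds for smooth classes appear in [13], [14]. Comparing jets across scales is an idea from Fefferman's work on Whitney's extension problem [15]. A threshold at smoothness equal to dimension is also familiar from noise-free bandits [16], [17]. Here the learner does not choose the states, and its errors widen the band on which it must learn. This feedback produces the exponent $D-1$ and the discontinuous transition.

**Comparison with limits of feedback:** Theorem 2 is in the spirit of the limits on adaptive stabilization found by Xie and Guo [18]. Proposition 1 forces each decision before the relevant information arrives, an obstruction studied by Saligrama [19].

**Limitations:** The measurements must be exact. The constants from Lemma 2 are large, and the results are about rates, with no numerical study. Although (3) does not use $M$, $A$, or $\delta$, certifying a particular tightening requires bounds on them. The lower bounds are worst-case statements on particular state spaces, and Theorem 2 uses discontinuous zero-defect policies. We do not show that Theorem 3 or the input-affine rate is optimal.

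## VII. Conclusions and future work

With exact measurements, smoothness $s>n+m$, and a thin barrier level, online correction reduces the ESSf tightening of [1] to the order-optimal amount (11). For $s\le n+m$, the original bound is optimal in the worst case. For RL with a Lipschitz safety value, smoothness lengthens the certified horizon but cannot in general make it infinite. Noisy measurements, efficient implementations of (3), and the exact rate under Assumption 3 remain open.
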